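# Symmetry breaking, reference sequences, and gauge-free models of sequence-function relationships

Claude

*Autonomous unpublished manuscript*

Models of sequence-function relationships whose parameters follow their alleles when characters are relabeled typically have gauge freedoms. Wild-type models avoid gauge freedoms by singling out a reference character at every position. Here we ask how much of this symmetry breaking is necessary. We consider linear models that describe all interactions up to order $K$ among $L>K$ positions, over an alphabet of $\alpha$ characters. We show that the largest number of positions at which all relabelings can simply permute the features of a gauge-free model is exactly $\lfloor\lambda\rfloor$, where $\lambda$ is the smallest zero of a Lloyd polynomial. For fixed $\alpha$ and $K$, long sequences therefore need a reference at only about one position in $\alpha$. For $K\ge2$, the same limiting fraction is reached by models whose features are all indicator functions. We also show that other patterns of symmetry breaking do essentially no better. For large $L$, any group of position-specific character permutations that permutes the features of a gauge-free model has order at most $(\alpha!)^{\lambda}$ if $\alpha\ge4$, and at most $(\alpha!)^{\lambda+O(\sqrt L)}$ if $\alpha=2$ or $3$.

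## I. INTRODUCTION

The parameters of a sequence-function model are easiest to interpret when they have two properties. They should be determined by the model's predictions, meaning that the model has no gauge freedoms. They should also belong to alleles, meaning that a relabeling of characters merely rearranges them. Posfai, McCandlish, and Kinney [1] showed that these properties conflict in a large class of models, and conjectured that they conflict in all nontrivial cases.

Existing approaches each give something up. One-hot models keep their gauge freedoms, which must then be removed by constraints or regularization [2,3]. Simplex and Fourier models are gauge free, but relabelings mix their parameters or change their signs [1,4,5]. Wild-type models are gauge free and have indicator functions as features, but these features are permuted only by the relabelings that fix a reference sequence [1,5].

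The analysis in Ref. [1] treats the permutation property as all or nothing. To our knowledge, no one has asked how much of it a gauge-free model can retain. Wild-type models suggest that symmetry must be broken at essentially every position.

We find that most of this symmetry breaking is avoidable. For models with all interactions up to a given order, we determine exactly how many positions can remain fully symmetric. In the limit of long sequences this is three positions in four for DNA, and nineteen in twenty for proteins. We then show that indicator features reach the same limit whenever the model includes interactions. Finally, we bound the order of every group of relabelings that a gauge-free model can retain, including groups that couple different positions.

## II. BACKGROUND

### A. Models and gauge freedoms

Let $\mathcal A$ be an alphabet of $\alpha\ge2$ characters, and put $q=\alpha-1$. For a sequence $s\in\mathcal A^L$, the one-hot feature $x_l^c(s)$ is $1$ if $s_l=c$ and $0$ otherwise. Fix $1\le K<L$, and let $V$ be the real span of all products of at most $K$ one-hot features. This is the space of functions described by the hierarchical $K$-order model of Ref. [1]. Additive models have $K=1$ and pairwise models have $K=2$.

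A linear model has no gauge freedoms exactly when its features are linearly independent. By a "gauge-free $K$-order model" we therefore mean a basis of $V$. The model is "allelic" if every feature is the indicator function of a set of sequences [1]. For example, the wild-type model consists of the products of at most $K$ features $x_l^c$, taken at distinct positions, in which each $c$ differs from the reference character.

### B. Character permutations

The group of position-specific character permutations is $H=S_\alpha^L$. Let $W_l$ be the space of functions of $s_l$ whose values sum to zero, and put $W_A=\bigotimes_{l\in A}W_l$ for each set of positions $A$. The $W_A$ are inequivalent irreducible representations of $H$, and $V=\bigoplus_{|A|\le K}W_A$ [1,6].

Suppose that $h\in H$ fixes $f_l$ characters at position $l$. Its trace on $W_l$ is $f_l-1$, so its trace on $V$ is

$$\chi(h)=[t^K]\,\frac1{1-t}\prod_{l=1}^L\bigl(1+(f_l-1)t\bigr),\tag{1}$$

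where $[t^K]$ extracts the coefficient of $t^K$.

### C. Lloyd polynomials

A derangement is a permutation with no fixed points. If $h$ is a derangement at $w$ positions and the identity elsewhere, Eq. (1) reduces to

$$\Psi(w)=[t^K]\,(1-t)^{w-1}(1+qt)^{L-w}.\tag{2}$$

This is the Lloyd polynomial from the theory of perfect codes [7,8]. It is a shifted Krawtchouk polynomial of degree $K$, orthogonal to polynomials of lower degree under positive weights on $\{1,\dots,L\}$. Its zeros are therefore simple and lie in $(1,L)$, and an integer lies strictly between any two of them [9]. We write $\lambda$ for the smallest zero. Note that $\Psi(0)=\dim V>0$.

## III. RESULTS

We first define the symmetry that a gauge-free model retains, and give an example. We then treat symmetric positions, allelic models, and arbitrary groups in turn. The longer proofs are in the Supplemental Material (SM).

### A. Residual symmetry

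We call a subgroup $\Gamma\le H$ "admissible" if it permutes the features of some gauge-free $K$-order model, and "allelically admissible" if that model can be chosen to be allelic. The trace of a permutation matrix is nonnegative, so

$$\Gamma\text{ admissible}\quad\Longrightarrow\quad\chi(h)\ge0\ \text{ for all }h\in\Gamma.\tag{3}$$

For a set of positions $F$, let $H_F$ be the group of all character permutations at the positions in $F$. If $H_F$ permutes the features of a model, we say that these positions are "symmetric." The wild-type model has no symmetric positions. Its features are permuted by $S_q^L$, a subgroup of index $\alpha^L$.

### B. An additive example

Gauge freedoms arise in the additive one-hot model because the features at every position sum to the same function, $\sum_cx_l^c=1$. We can instead make these sums carry information.

Let $|F|=m\le q(L-m)$, and choose reference characters outside $F$. Assign to each $l\in F$ a different nonconstant wild-type feature $y_l$ from outside $F$. Take as features the constant, the unassigned wild-type features outside $F$, and

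$$x_l^c+y_l\qquad(l\in F,\ c\in\mathcal A).\tag{4}$$

Summing Eq. (4) over $c$ gives $1+\alpha y_l$. These $1+qL$ features thus span $V$ and form a basis, which $H_F$ permutes. Each reference position supports $q$ symmetric positions.

### C. The number of symmetric positions

**Theorem 1.** Let $\alpha\ge2$ and $1\le K<L$. The group $H_F$ is admissible if and only if $|F|\le\lambda$.

*Proof.* Put $m=|F|$, and let $w$ be the least integer greater than $\lambda$. The facts in Sec. II C give $\Psi(w)<0$. If $m>\lambda$, then $H_F$ contains an element with trace $\Psi(w)$, which violates Eq. (3).

Now let $m\le\lambda$ and $h\in H_F$. Write each factor of Eq. (1) with $l\in F$ as $(1-t)+tf_l$. Expanding gives

$$\chi(h)=\sum_{B\subseteq F}a_{|B|}\prod_{l\in B}f_l,\qquad a_j=[t^K]\,t^j(1-t)^{m-j-1}(1+qt)^{L-m}.\tag{5}$$

The $a_j$ are integers, and $\prod_{l\in B}f_l$ is the trace of the permutation representation on $\mathcal A^B$. Real representations with equal traces are equivalent, so it suffices to show that every $a_j\ge0$.

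The operator $D\Psi(w)=\Psi(w-1)-\Psi(w)$ multiplies the series in Eq. (2) by $\alpha t/(1-t)$. By the mean value theorem for finite differences,

$$\alpha^ja_j=D^j\Psi(m)=(-1)^j\Psi^{(j)}(w')$$

for some real $w'\le m$. But $\Psi$ is a positive multiple of $\prod_{k=1}^K(\lambda_k-w)$, where every $\lambda_k\ge\lambda\ge w'$. The right-hand side is therefore nonnegative. □

For pairwise models,

$$2\Psi(w)=(qL-\alpha w+1)^2-q^2(L-w)-w+1.\tag{6}$$

At $L=100$, the maximum number of symmetric positions is thus 70 for DNA and 92 for proteins. In SM Sec. 1 we show that, for fixed $\alpha$ and $K$,

$$\lambda=\frac{qL-(\xi_K+o(1))\sqrt{qL}}{\alpha},\tag{7}$$

where $\xi_K$ is the largest zero of the Hermite polynomial $\mathrm{He}_K$. The order of interaction therefore does not affect the limiting fraction $1-1/\alpha$.

### D. Allelic models

The features in Eq. (4) take three values, so they do not define alleles. In additive models this cannot be repaired. Interactions change the answer, as we prove in SM Sec. 2.

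**Theorem 2.** Fix $\alpha\ge2$ and $K$.

1. If $K=1$, then $H_F$ is allelically admissible if and only if $|F|\le1$.
2. If $K=2$ and $L$ is sufficiently large, then $H_F$ is allelically admissible whenever $|F|\le\lambda-\alpha$.
3. If $K\ge2$, $\epsilon>0$, and $L$ is sufficiently large, then $H_F$ is allelically admissible whenever $|F|\le(1-1/\alpha-\epsilon)L$.

The construction rests on the polynomial

$$\prod_{l\in B}z_l-2^{1-|B|}\prod_{l\in B}(z_l+y_l),\qquad z_l,y_l\in\{\pm1\},\tag{8}$$

which is one of the Bell polynomials of Werner and Wolf [10]. It takes only the values $\pm1$, and for $|B|\ge2$ all $2^{|B|}$ of its coefficients are nonzero. We let the $z_l$ test characters at symmetric positions and the $y_l$ test characters at reference positions. The components that would be redundant in a one-hot model then describe distinct interactions involving reference positions. What remains is to arrange that every interaction is described exactly once.

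### E. Arbitrary symmetry groups

A model might instead keep part of the symmetry at every position, or keep only relabelings that are coordinated across positions. In SM Sec. 3 we show that this gains little.

**Theorem 3.** Fix $\alpha\ge2$ and $K\ge1$, and let $\Gamma\le H$ be admissible.

1. If $K=1$, or if $\alpha\ge4$ and $L$ is sufficiently large, then $|\Gamma|\le(\alpha!)^\lambda$.
2. If $\alpha=2$ or $3$, then $|\Gamma|\le(\alpha!)^{\lambda+O(\sqrt L)}$.

Theorem 1 supplies an admissible group of order $(\alpha!)^{\lfloor\lambda\rfloor}$. For $\alpha\ge4$ and large $L$, the largest order is thus determined to within a factor of $\alpha!$. For pairwise allelic models, Theorem 2 likewise determines it to within a factor independent of $L$. For every fixed $\alpha\ge2$ and $K\ge2$, the three theorems give

$$\lim_{L\to\infty}\ \min_\Gamma\,[H:\Gamma]^{1/L}=(\alpha!)^{1/\alpha},\tag{9}$$

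whether $\Gamma$ ranges over admissible or allelically admissible groups. The right-hand side is about 2.21 for DNA and 8.30 for proteins. Wild-type models give 4 and 20.

The restriction to large $L$ in Theorem 3 is needed. For pairwise protein models with $L=100$, the wild-type group has order greater than $(20!)^\lambda$.

## IV. DISCUSSION

Posfai *et al.* [1] traced gauge freedoms to repeated irreducible representations. Under the full group $H$ such repeats are necessarily redundant, because no irreducible representation occurs more than once among functions on sequence space. Once symmetry is broken at some positions, repeated representations can describe different functions. Our results show that, for long sequences and a fixed order of interaction, breaking symmetry at about one position in $\alpha$ makes room for all the repeats, and that this is asymptotically optimal.

Our allelic models have identifiable parameters that follow their alleles under all relabelings at the symmetric positions. These alleles, however, link symmetric positions to arbitrarily chosen reference positions. We do not claim that they are biologically natural or statistically advantageous.

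Several questions remain. We have not determined the exact maximum number of symmetric positions in allelic models with $K\ge2$, nor whether the error term in Theorem 3 is needed for $\alpha=2$ and $3$. It would also be useful to treat models whose interactions are restricted to a contact map.

## REFERENCES

[1] A. Posfai, D. M. McCandlish, and J. B. Kinney, Symmetry, gauge freedoms, and the interpretability of sequence-function relationships, Phys. Rev. Research **7**, 023005 (2025).

[2] A. Posfai, J. Zhou, D. M. McCandlish, and J. B. Kinney, Gauge fixing for sequence-function relationships, PLoS Comput. Biol. **21**, e1012818 (2025).

[3] S. Petti, C. Martí-Gómez, J. B. Kinney, J. Zhou, and D. M. McCandlish, On learning functions over biological sequence space: relating Gaussian process priors, regularization, and gauge fixing, arXiv:2504.19034.

[4] G. D. Stormo, Maximally efficient modeling of DNA sequence motifs at all levels of complexity, Genetics **187**, 1219 (2011).

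[5] F. J. Poelwijk, V. Krishna, and R. Ranganathan, The context-dependence of mutations: A linkage of formalisms, PLoS Comput. Biol. **12**, e1004771 (2016).

[6] B. E. Sagan, *The Symmetric Group*, 2nd ed. (Springer, 2001).

[7] S. P. Lloyd, Binary block coding, Bell Syst. Tech. J. **36**, 517 (1957).

[8] P. Delsarte, An algebraic approach to the association schemes of coding theory, Philips Res. Rep. Suppl. **10** (1973).

[9] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975), Chaps. II and III.

[10] R. F. Werner and M. M. Wolf, All-multipartite Bell-correlation inequalities for two dichotomic observables per site, Phys. Rev. A **64**, 032112 (2001).

[11] P. Keevash, The existence of designs, arXiv:1401.3665.

[12] H. Enomoto, P. Frankl, N. Ito, and K. Nomura, Codes with given distances, Graphs Combin. **3**, 25 (1987).

---

# Supplemental Material

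Asymptotic statements refer to $L\to\infty$. Implied constants depend only on $\alpha$, $K$, and, where it appears, $\epsilon$.

## 1 Asymptotics of the trace

For $h\in H$, define

$$w=\frac1\alpha\sum_l(\alpha-f_l),\qquad p_j=\sum_l(f_l-1)^j.$$

Let $i$ be the number of positions at which $h$ is neither the identity nor a derangement. Adding up the contributions of individual positions gives

$$p_1=qL-\alpha w,\qquad p_j=(L-w)q^j+(-1)^jw+O(i)\quad(2\le j\le K).\tag{S1}$$

We normalize Hermite polynomials by $\mathrm{He}_K(x)=K!\,[t^K]e^{xt-t^2/2}$. For $K=1$, every $h$ has $\chi(h)=1+p_1=\Psi(w)$, so $\lambda=(qL+1)/\alpha$ and Eq. (7) holds. In the rest of this section, $K\ge2$.

**Claim 1.1.** *Uniformly over $h$ with $p_1=O(\sqrt L)$,*

$$\chi(h)=\Psi(w)+O(iL^{K/2-1}).\tag{S2}$$

*If also $p_2\ge L/\alpha$, then*

$$\chi(h)=\frac{p_2^{K/2}}{K!}\Bigl[\mathrm{He}_K\bigl(p_1/\sqrt{p_2}\bigr)+O(L^{-1/2})\Bigr].\tag{S3}$$

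*Moreover, Eq. (7) holds, and there is a constant $\kappa>0$ such that, for large $L$,*

$$\Psi(\lambda+u)\le-\kappa uL^{(K-1)/2}\qquad(0\le u\le\kappa\sqrt L).\tag{S4}$$

*Proof.* By Eq. (1),

$$\chi(h)=[t^K]\,\frac1{1-t}\exp\Bigl(\sum_{j\ge1}(-1)^{j-1}p_jt^j/j\Bigr).$$

This is a fixed polynomial in $p_1,\dots,p_K$, whose terms have weight at most $K$ when $p_j$ is given weight $j$. Substituting Eq. (S1) without its error terms gives $\Psi(w)$, for every real $w$.

Since $p_1=O(\sqrt L)$ and $p_j=O(L)$, the partial derivatives with respect to $p_2,\dots,p_K$ are $O(L^{K/2-1})$. This gives Eq. (S2). Terms that have weight less than $K$, or that involve some $p_j$ with $j\ge3$, are $O(L^{(K-1)/2})$. The remaining terms give Eq. (S3).

Apply the same expansion to $\Psi$ at $w=(qL-x\sqrt{qL})/\alpha$, where the substituted values are $p_1=x\sqrt{qL}$ and $p_2=qL+(q-1)p_1$. We find that $K!(qL)^{-K/2}\Psi(w)\to\mathrm{He}_K(x)$. Both sides are polynomials of degree $K$ in $x$, so their zeros and derivatives converge as well. Equations (7) and (S4) follow because $\mathrm{He}_K'(\xi_K)>0$. □

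**Claim 1.2.** *Suppose $\Gamma$ contains a sequence of elements along which $p_1$ and $p_2$ change by $O(1)$ at each step, $p_2\ge L/\alpha$ throughout, and $p_1$ runs from at most $3$ to at least $q\xi_K\sqrt L$. If $L$ is large, then $\Gamma$ is not admissible.*

*Proof.* Fix $x\in(0,\xi_K)$ with $\mathrm{He}_K(x)<0$. Because $L/\alpha\le p_2\le q^2L$, the quantity $p_1-x\sqrt{p_2}$ starts negative and ends positive. It is therefore $O(1)$ at some step. Equation (S3) then gives a negative trace, contrary to Eq. (3). □

## 2 Allelic models (Theorem 2 of Main Text)

### 2.1 Additive models

A nonconstant additive indicator function depends on only one position, since otherwise it would take at least three values. To span $V$, an allelic model therefore needs at least $q$ nonconstant features at every position.

Suppose a symmetric position $l$ had exactly $q$. Modulo constants, these would form a basis of $W_l$ permuted by $S_\alpha$. Their sum would be a nonzero invariant vector, and $W_l$ has none. Each symmetric position thus needs at least $q+1$ features. Since $\dim V=1+qL$, there is at most one such position.

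One symmetric position is attained by using all one-hot features there and the nonconstant wild-type features elsewhere. This proves part 1.

### 2.2 Reduction to a tiling problem

Choose a reference character at each position outside $F$. We use the following terms.

- **Letter.** Each $l\in F$ has one formal "free letter" $z_l$. Each $l\notin F$ has $q$ "reference letters," namely the functions $2x_l^c-1$ for non-reference characters $c$.
- **Monomial.** A monomial of degree $k$ is a product of $k$ letters from distinct positions.
- **Cube.** Let $B\subseteq F$, let $\tau_l$ be a reference letter for each $l\in B$, and let $\mu$ be a monomial in reference letters. Require all these reference letters to lie at distinct positions. The cube $(B,\tau,\mu)$ is the set of $2^{|B|}$ monomials in the expansion of $\mu\prod_{l\in B}(z_l+\tau_l)$. Its "top" is $\mu\prod_{l\in B}z_l$.
- **Tiling.** A tiling in degree $k$ is a partition of the monomials of degree $k$ into cubes.

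A monomial with no free letter is a cube by itself. To construct a tiling, we therefore need only cover the other monomials by disjoint cubes.

**Claim 2.1.** *Let $K\ge2$, and suppose there are tilings in degrees $2,\dots,K$. Suppose also that, for each $l\in F$, the tiling in degree 2 contains a cube $\{z_lv_l,\ y_lv_l\}$, with the reference letters $y_l$ distinct. Then $H_F$ is allelically admissible.*

*Proof.* Associate to each monomial $\mu\prod_{l\in A}z_l$ the subspace $\mu W_A$. The space $V$ is the direct sum of these subspaces over monomials of degree at most $K$. Let $V_k$ be the sum over degrees at most $k$. Tile degree 1 using the cubes $\{z_l,y_l\}$ and singletons.

Put $z_l^c=2x_l^c-1$. For each cube $(B,\tau,\mu)$ of degree $k\ge1$, we define $\alpha^{|B|}$ features, indexed by $\mathbf c\in\mathcal A^B$ and permuted by $H_F$.

- If $|B|\ne1$, use
$$\mu\Bigl[\prod_{l\in B}z_l^{c_l}-2^{1-|B|}\prod_{l\in B}(z_l^{c_l}+\tau_l)\Bigr].$$
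The bracket equals $-\prod z_l^{c_l}$ when $z_l^{c_l}=\tau_l$ for all $l$, and $\prod z_l^{c_l}$ otherwise.
- If $B=\{l\}$ and $k\ge2$, write $\mu=\mu'v$ for a letter $v$. Use $\phi^+_c$, where
$$\phi_c^\pm=\tfrac12\mu'\bigl[(z_l^c+\tau_l)\pm v(z_l^c-\tau_l)\bigr].$$
Each of $\phi_c^\pm$ equals $\mu'z_l^c$ or $\mu'\tau_l$, according to the value of $v$.
- If $B=\{l\}$ and $k=1$, provisionally use $z_l^c+y_l$.

Modulo $V_{k-1}$, the features of a cube lie in the sum of the subspaces associated with its monomials, and they have a nonzero component in each. These subspaces are inequivalent irreducible representations of $H_F$. The features therefore span the whole sum, whose dimension is $\sum_{A\subseteq B}q^{|A|}=\alpha^{|B|}$. By induction on $k$, all these features together with the constant form a basis of $V$.

For the cube $\{z_lv_l,y_lv_l\}$ we have $\phi_c^++\phi_c^-=z_l^c+y_l$. We may thus replace each provisional feature by $\phi_c^-$. Every nonconstant feature $\phi$ now takes the values $\pm1$. Replacing it by $(1+\phi)/2$ gives a basis of indicator functions permuted by $H_F$. □

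Subgroups of allelically admissible groups are allelically admissible, and $V$ is unchanged by reordering positions. In what follows it is therefore enough to treat one sufficiently large $F$.

### 2.3 Pairwise models

**Claim 2.2.** *Let $K=2$, let $L$ be large, and let $m=|F|$ be the largest multiple of $q$ not exceeding $\lambda-1$. Then the hypotheses of Claim 2.1 hold.*

Since $m>\lambda-\alpha$, this proves part 2 of Theorem 2.

*Proof.* Put $r=L-m$. Match the positions $l\in F$ with the letters $y_l$ at $m/q$ reference positions. Call these letters "main," and call the other $n=qr-m$ reference letters "spare." By Eq. (7), $n^2\sim qL\sim\alpha m$. Fix a spare letter $v_0$.

We first cover each $z_lz_{l'}$ by a cube with $B=\{l,l'\}$. If $y_l$ and $y_{l'}$ lie at different positions, take $\tau=(y_l,y_{l'})$.

The remaining $(\alpha-2)m/2$ pairs have $y_l$ and $y_{l'}$ at the same position. For each such pair take $\tau=(v,v')$, where $vv'$ is an unused monomial in spare letters. We require that $v$ and $v'$ differ from $v_0$ and from all letters already chosen for pairs belonging to that position. There are $(1+o(1))\alpha m/2$ monomials $vv'$, and this requirement excludes $O(n)$ of them, so a choice always exists. The cubes chosen so far are disjoint.

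Call a monomial of degree 2 "pure" if it has no free letter, and "mixed" if it has exactly one. Each cube so far uses one pure and two mixed monomials. The number of unused pure monomials minus the number of unused mixed ones is therefore

$$b=\binom r2q^2-mqr+\binom m2=[t^2](1-t)^m(1+qt)^r=\Psi(m+1)+q(n-q)\ge0.$$

Each main letter occurs in exactly $q$ unused mixed monomials, and each spare letter in at most $m$. The unused pure monomials are all those of the form $y_lv$ with $v$ spare, together with some of the $vv'$.

Assign each $y_lv$ to $v$. Assign each unused $vv'$ to one of its letters other than $v_0$. Let $e_v$ be the number of monomials assigned to a spare letter $v$, minus the number of unused mixed monomials containing $v$. Then

$$0\le e_v\le n\le m,\qquad e_{v_0}=0,\qquad\sum_ve_v=b+qm.$$

Form a list in which each $v$ appears $e_v$ times consecutively, and deal the first $qm$ entries cyclically to the main letters. Each $y_l$ receives $q$ distinct letters $v$. Reassign the corresponding monomials $y_lv$ to $y_l$.

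Every reference letter $y$ now has at least as many assigned monomials $y'y$ as there are unused mixed monomials $z_ly$. Pair these into cubes $\{z_ly,y'y\}$. At $v_0$, pair $z_lv_0$ with $y_lv_0$. This completes the tiling and provides the cubes required by Claim 2.1. □

### 2.4 Models of arbitrary order

We cover most monomials by an algebraic rule and the rest by a random greedy procedure. Both devices are familiar from design theory [11].

Let $0<\epsilon<1-1/\alpha$. By the prime number theorem for arithmetic progressions, there is a prime $N\equiv1\pmod q$ with $N=(1-1/\alpha-\epsilon/2+o(1))L$. Take $|F|=N-1$, and index the free letters by $\mathbb F_N^*$.

Index the letters at $(N-1)/q$ reference positions as $y_j$, for $j\in\mathbb F_N^*$, so that $y_j$ and $y_{j'}$ share a position exactly when $j^q=j'^q$. Call these letters main. The letters at the remaining $\Theta(L)$ positions are spare. The next claim proves part 3 of Theorem 2.

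**Claim 2.3.** *For this $F$, any fixed $K\ge2$, and large $L$, the hypotheses of Claim 2.1 hold.*

*Proof.* Fix $k$ with $2\le k\le K$. A "free line" is the set of monomials obtained by multiplying a fixed monomial of degree $k-1$ by a free letter. A "spare line" is defined in the same way using spare letters. The "level" of a monomial is its number of spare letters.

*Standard cubes.* For nonempty $B\subseteq\mathbb F_N^*$, put $\sigma=\sum_{a\in B}a$ and $\tau_a=y_{a+\sigma}$. Let $\mu$ be a monomial of degree $k-|B|$ in spare letters. Whenever $(B,\tau,\mu)$ is a well-defined cube, call it standard. All its monomials have the same level.

Consider a monomial whose free letters have index set $A$ and whose main letters have index set $J$. If it lies in a standard cube, then

$$(1+|J|)\,\sigma=\sum_{a\in A}a+\sum_{j\in J}j,\qquad B=A\cup(J-\sigma).\tag{S5}$$

This determines the cube, so standard cubes are disjoint. Conversely, let $A\ne\emptyset$ and define $\sigma$ by Eq. (S5). The monomial lies in a standard cube unless one of the equations

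$$a+\sigma=0,\qquad j-\sigma=0,\qquad a+\sigma=\zeta j,\qquad a+\sigma=\zeta(a'+\sigma)$$

holds, where $a,a'\in A$ are distinct, $j\in J$, and $\zeta^q=1$. In the last equation we may assume $\zeta\ne1$.

Along a free line, each equation is linear in the varying index. With $e=|J|+2$, its leading coefficient is a nonzero multiple of one of $1$, $e$, $1-\zeta$, $e-\zeta$, and $1-\zeta e$. None of these vanishes when $N>(k+1)^q$. Each free line therefore has $O(1)$ monomials outside the standard cubes.

*Patches.* We proceed in stages $g=0,\dots,k-1$. At stage $g$, keep each standard cube of level $g$ that meets no cube chosen earlier. Let $\mathcal L_g$ be the set of monomials of level $g$ that contain a free letter and remain uncovered. We cover each $\nu\in\mathcal L_g$ by a "patch," meaning a cube with top $\nu$ in which every $\tau_l$ is spare.

Let $U$ be the set of monomials, other than tops, in the patches chosen so far. The non-top monomials of a new patch have level greater than $g$. The chosen cubes thus stay disjoint provided that each new patch avoids $U$.

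Define the "test sets" to be the spare lines and, for each free line, the union of the standard cubes that meet it. There are $O(L^{k-1})$ test sets, each of size $O(L)$. We show by induction that every stage can be completed with

$$|U\cap T|=O(\sqrt L)\quad\text{for every test set }T.\tag{S6}$$

Assume Eq. (S6) at the start of stage $g$. Each discarded standard cube meets $U$, so each free line meets $O(\sqrt L)$ discarded cubes. It therefore contains $O(\sqrt L)$ members of $\mathcal L_g$.

Process $\mathcal L_g$ in a fixed order, choosing each patch uniformly among those that avoid $U$. Halt if any spare line acquires more than $L^{2/3}$ members of $U$. A top with $d$ free letters has $\Theta(L^d)$ possible patches. Before halting, only $O(L^{d-1}L^{2/3})$ of these meet $U$, so $\Theta(L^d)$ are available.

Fix a monomial $\rho$. The patch for $\nu$ can add $\rho$ to $U$ only if $\nu$ is obtained from $\rho$ by replacing some number $u\ge1$ of spare letters with free letters. The conditional probability that it does so is then $O(L^{-u})$, whatever the earlier choices. There are $O(L^{u-1}\sqrt L)$ such $\nu$ in $\mathcal L_g$.

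Sum these bounds over $\nu$ and over $\rho\in T$. The conditional expected increments of $|U\cap T|$ are then bounded by deterministic numbers with total $O(\sqrt L)$. Each increment is at most $2^k$. Since $\exp(x)\le1+2x$ on $[0,1]$, the total increase $X$ satisfies

$$\mathbb E\exp(X/2^k)\le\exp\bigl(O(\sqrt L)\bigr).$$

By Markov's inequality, $X=O(\sqrt L)$ except with probability at most $\exp(-\sqrt L)$. With positive probability this bound holds for all test sets at once. The procedure then never halts, and Eq. (S6) holds at the end of the stage.

After $k$ stages we have a tiling. For $k=2$ and any $a\in\mathbb F_N^*$, Eq. (S6) shows that there is a spare letter $v$ for which neither $z_av$ nor $y_{2a}v$ lies in $U$. The standard cube $\{z_av,y_{2a}v\}$ is therefore kept. The letters $y_{2a}$ are distinct, as Claim 2.1 requires. □

## 3 Arbitrary subgroups (Theorem 3 of Main Text)

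For $\Gamma\le H$, let $P_l$ be the group induced at position $l$ by the elements of $\Gamma$ that are trivial at all earlier positions. Define $P_l'$ in the same way using later positions. Then

$$|\Gamma|=\prod_l|P_l|=\prod_l|P_l'|.\tag{S7}$$

We use the standard fact that a subgroup of $S_n$ not containing $A_n$ has index at least $3$ for $n=4$, and at least $n$ for $n\ge5$. We write $w(h)$ and $i(h)$ for the quantities defined in Sec. 1.

### 3.1 Large groups move many characters

**Claim 3.1.** *There is a constant $\eta=\eta(\alpha)>0$ such that every $\Gamma\le H$ contains an element $h$ with*

$$w(h)\ge\log_{\alpha!}|\Gamma|+\eta\,i(h).$$

*Proof.* Put $\beta=(\alpha!)^{1/\alpha}$, and note that $(n!)^{1/n}\le\beta$ for $n\le\alpha$. We first show that every coset $gP$ of a subgroup $P\le S_\alpha$ contains an element that moves at least $\log_\beta|P|$ characters.

Let $\Omega$ be an orbit of $P$ of size $n\ge2$, and let $\bar P$ be the group induced on it. It suffices to find an element of $gP$ that moves at least $\log_\beta|\bar P|$ points of $\Omega$. We can then fix its values on $\Omega$ and repeat the argument with the pointwise stabilizer of $\Omega$ in $P$.

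Averaged over $gP$, the number of fixed points in $\Omega$ is $|\Omega\cap g\Omega|/n\le1$. If some element has none, we are done, since $|\bar P|\le n!\le\beta^n$.

Otherwise $g\Omega=\Omega$, and every element of $gP$ moves exactly $n-1$ points of $\Omega$. Then $\bar P\ne S_n$. For $n\ge4$ we also have $\bar P\ne A_n$, because there are derangements of both parities. The index of $\bar P$ in $S_n$ is thus at least $(n+1)/2\ge(n!)^{1/n}$. Hence $|\bar P|\le\beta^{n-1}$, as required.

Now choose the components $h_1,\dots,h_L$ of $h$ in order. Given the earlier choices, the possible values of $h_l$ form a coset of $P_l$. Choose one that moves $n_l$ characters, where $|P_l|\le\lfloor\beta^{n_l}\rfloor$.

By Bertrand's postulate, some prime divides $\alpha!$ exactly once, so $\beta^n$ is not an integer for $0<n<\alpha$. There is thus an $\eta>0$ with $\lfloor\beta^n\rfloor\le\beta^n(\alpha!)^{-\eta}$ for all such $n$. Multiplying over positions and using Eq. (S7) proves the claim. □

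For $K=1$, admissibility gives $w(h)\le\lambda$ for all $h\in\Gamma$. Claim 3.1 therefore proves Theorem 3 in this case. From now on, $K\ge2$.

### 3.2 Large groups act independently at many positions

Call position $l$ a "switch" if $\Gamma$ contains an element that is a derangement at $l$ and the identity elsewhere. Let $m$ be the number of switches.

**Claim 3.2.** *If $\alpha\ge4$, then $[H:\Gamma]\ge q^{L-m}$. If $\alpha=3$ and $3^e$ is the largest power of 3 dividing $[H:\Gamma]$, then $[H:\Gamma]\ge2^{L-m}(3/2)^e$.*

*Proof.* We use a standard commutator argument for subgroups of direct products. Both $P_l$ and $P_l'$ are normal in the projection $\Gamma_l$ of $\Gamma$ to position $l$. The commutator of an element trivial before $l$ with one trivial after $l$ acts only at $l$. If $l$ is not a switch, then $[P_l,P_l']$ therefore contains no derangement.

Let $\alpha\ge4$, and let $l$ not be a switch. If $\Gamma_l$ does not contain $A_\alpha$, then $P_l$ and $P_l'$ both have index at least $q$ in $S_\alpha$. If it does, then either one of the two groups is trivial, or $\alpha=4$ and both are the normal Klein four-group. In every case the product of the two indices is at least $q^2$. Equation (S7) gives the first bound.

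For $\alpha=3$, define the modified index of $P\le S_3$ to be its index, multiplied by $2/3$ when that index is divisible by 3. The modified indices of $S_3$, $A_3$, a group of order 2, and the trivial group are $1$, $2$, $2$, and $4$. If $l$ is not a switch and one of $P_l,P_l'$ is $S_3$, then the other is trivial. The product of their modified indices is thus at least 4 at every position that is not a switch. By Eq. (S7), $\bigl([H:\Gamma](2/3)^e\bigr)^2\ge4^{L-m}$. □

The subgroup of $\Gamma$ that is trivial at all switches has order at least $|\Gamma|/(\alpha!)^m$. Apply Claim 3.1 to this subgroup. Then multiply the resulting element by a derangement at each switch, one switch at a time. This gives a path in $\Gamma$ along which $i$ is constant, $p_2\ge m$, and $w$ increases by 1 at each step. Its endpoints satisfy

$$w_{\rm start}\le L-m,\qquad w_{\rm end}\ge\log_{\alpha!}|\Gamma|+\eta i.\tag{S8}$$

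### 3.3 Alphabets with at least four characters

**Claim 3.3.** *If $\alpha\ge4$, $L$ is large, and $|\Gamma|>(\alpha!)^\lambda$, then $\Gamma$ is not admissible.*

*Proof.* Equation (7) and Claim 3.2 give $q^{L-m}\le(\alpha!)^{L/\alpha+O(\sqrt L)}$. For $\alpha\ge4$ we have $\alpha!<q^q$, by induction from $24<27$. Hence $m\ge(1/\alpha+\delta)L$ for some constant $\delta>0$. The path in Eq. (S8) therefore starts with $p_1\ge\alpha\delta L$ and $w<\lambda$. It ends with $w_{\rm end}>\lambda+\eta i$.

If $w_{\rm end}\ge qL/\alpha$, then $p_1\le0$ at the end, and Claim 1.2 applies to the reversed path.

Otherwise $\eta i<qL/\alpha-\lambda=O(\sqrt L)$. Take the last element $h$ of the path for which $u=w(h)-\lambda$ is at most $\kappa\sqrt L$. Either $h$ is the endpoint and $u>\eta i$, or $u>\kappa\sqrt L-1$. In both cases $u>0$ and $i=O(u)$. Equations (S2) and (S4) give

$$\chi(h)\le-\kappa uL^{(K-1)/2}+O(uL^{K/2-1})<0,$$

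contrary to Eq. (3). □

### 3.4 Alphabets with two or three characters

Put $d=\lceil q\xi_K\sqrt L\rceil+2$. By Eq. (7), the next claim completes the proof of Theorem 3.

**Claim 3.4.** *If $\alpha\in\{2,3\}$, $L$ is large, and $[H:\Gamma]\le(\alpha!)^{L/\alpha}2^{-d}$, then $\Gamma$ is not admissible.*

*Proof.* Let $\alpha=2$. Then $\Gamma$ is a binary linear code of dimension at least $L/2+d$. Enomoto, Frankl, Ito, and Nomura [12] proved that a binary linear code of length $4n$ and dimension greater than $2n$ contains a word of weight $2n$.

Whenever $L-2d<4n\le L$, the subcode supported on the first $4n$ positions has dimension greater than $2n$. So $\Gamma$ contains an element with $p_1=L-4n$ and $p_2=L$. These values of $p_1$ run in steps of 4 from at most $3$ to at least $2d-4$, and Claim 1.2 applies.

Let $\alpha=3$. If $m\ge L/3+d$, then the path in Eq. (S8) runs from $p_1\ge3d$ to $p_1\le0$, and Claim 1.2 applies to its reverse. Otherwise Claim 3.2 gives

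$$(3/2)^{e-m}\le(4/3)^{m-L/3}\,2^{-d}\le(2/3)^d,$$

so that $e\le m-d<L/3$.

The group $\Gamma\cap A_3^L$ is the Sylow 3-subgroup of $\Gamma$, and is thus a ternary linear code of dimension $L-e$. It contains the unit vector at every switch. Choose $L-e$ positions at which the entries of a codeword can be prescribed freely. These positions include all the switches.

Prescribe zero at $\lfloor L/3\rfloor-e$ of the chosen positions that are not switches, which is possible because $m\le2L/3$. Prescribe nonzero entries at the other chosen positions. The resulting codeword has at most $L/3$ zeros, so $p_1\le0$.

Now set its entries at the switches to zero, one at a time. The final codeword has at least $\lfloor L/3\rfloor-e+m\ge\lfloor L/3\rfloor+d$ zeros, so $p_1\ge3d-2$. Since $p_2\ge L$ throughout, Claim 1.2 applies. □
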